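\documentclass{article}
\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Minimax Rate for the Self-similarity Index, Applied to Clustering Gaussian Self-similar Processes with Arbitrary Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the index of a non-degenerate Gaussian self-similar process whose covariance is otherwise unknown. No stationarity of increments, path regularity or ergodicity is assumed. For $n$ equally spaced observations the minimax error is
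$$n^{-1/2}\exp\Big(\Theta\big(\sqrt{\log n\log\log n}\big)\Big).$$
Thus one unbiased estimator has a nearly parametric rate over the whole class, and the parametric rate itself is impossible, even pointwise. Both bounds are governed by the integers without large prime factors. With geometrically spaced observations, a ratio of Hankel determinants attains the parametric rate. As an application we obtain an efficient dissimilarity measure and a strongly consistent algorithm for offline and online clustering, with the number of clusters unknown.

\begin{flushleft}
\textbf{MSC (2020):} 60G18 $\cdot$ 62M09 $\cdot$ 62H30 $\cdot$ 62C20
\end{flushleft}
\end{abstract}

\section{Introduction}

Self-similar processes are standard models in finance, hydrology and network traffic, and their paths are naturally grouped by the self-similarity index $H$. \citet{PRZ} studied this clustering problem for processes with wide-sense stationary ergodic increments. They called a dissimilarity measure \emph{efficient} if it is a norm of the difference of parameters, and approximated such a measure by taking logarithms of sample covariances. Their paper ends with two problems, which we take up for Gaussian self-similar processes.
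\begin{description}
\item[Problem 1] Cluster self-similar processes that lack stationary increments, so that only their Lamperti transformations are stationary.
\item[Problem 2] Cluster without knowing the number of clusters.
\end{description}
With stationary increments the covariance depends on two parameters. Without them it depends on an arbitrary measure, and it is not clear that the data determine $H$ at any uniform rate.

\begin{definition}[The class $\mathcal G_H$]
For $H\in(0,1)$, let $\mathcal G_H$ be the class of real, mean-square continuous Gaussian processes $\{X_t\}_{t>0}$ such that:
\begin{itemize}
\item $\{X_{at}\}_t$ and $\{a^HX_t\}_t$ have the same law for every $a>0$;
\item the covariance matrix at any finite set of distinct times is invertible.
\end{itemize}
\end{definition}

The Lamperti transformation $Y_u=e^{-Hu}X_{e^u}$ is stationary \citep{Lamperti}. If $\mu$ is its spectral measure, then
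\begin{equation}\label{spectral}
\operatorname{Cov}(X_t,X_{t'})=\int_\R t^{H+\ii\lambda}\,t'^{\,H-\ii\lambda}\,\mu(\mathrm d\lambda).
\end{equation}
A non-zero exponential polynomial has at most countably many zeros. Hence invertibility is automatic unless $\mu$ is purely atomic. In particular it holds when $Y$ is ergodic and non-constant. We place no bound on condition numbers.

\begin{description}
\item[Example 1] Fractional Brownian motion $B^H$, and the sub-fractional, bifractional and Riemann--Liouville processes.
\item[Example 2] The process $t^{H-K}B^K_t$, whose local roughness $K$ is unrelated to $H$.
\item[Example 3] Processes with a compactly supported spectral density. Their paths are analytic, and their covariance matrices can be arbitrarily close to singular.
\item[Example 4] Processes with singular continuous $\mu$, possibly with atoms added. Their sample covariances may converge arbitrarily slowly, or to a random limit.
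\end{description}

\begin{definition}[Ground-truth of indexes]
Let the path $\mathbf x_i$ be sampled from a process in $\mathcal G_{H_i}$, for $i=1,2,\ldots$. The ground-truth is the partition in which $i$ and $j$ share a class if and only if $H_i=H_j$. Paths in one class may have different spectral measures, and the paths may depend on each other in any way.
\end{definition}

Our main result concerns the observations $X_1,\ldots,X_n$. By self-similarity, the size of the sampling step plays no role. Put
$$L_n:=\exp\big(\sqrt{\log n\log\log n}\big).$$
This sequence grows faster than every power of $\log n$ and more slowly than every positive power of $n$.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(i)] There are estimators $\widehat H_n=\widehat H_n(X_1,\ldots,X_n)$, $n\ge16$, and numbers $r_n=n^{-1/2}L_n^{1+o(1)}$ such that, for all $H$, all $X\in\mathcal G_H$ and all $\varepsilon\in(0,1]$,
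\begin{equation}\label{guarantee}
\E\widehat H_n=H,\qquad \Var\widehat H_n\le r_n^2,\qquad \PP\big(|\widehat H_n-H|\ge\varepsilon\big)\le2e^{-\varepsilon^2/r_n^2}.
\end{equation}
\item[(ii)] Let $\beta<1/\sqrt2$ and $\delta_n=n^{-1/2}L_n^\beta$. With the infimum taken over all estimators based on $X_1,\ldots,X_n$,
$$\inf_{\widetilde H_n}\ \sup_{H}\sup_{X\in\mathcal G_H}\PP\big(|\widetilde H_n-H|>\delta_n\big)\longrightarrow1.$$
Moreover, for every sequence $(\widetilde H_n)$ there are a fixed $H$ and a fixed $X\in\mathcal G_H$, with mixing Lamperti transformation, such that
$$\limsup_{n\to\infty}\PP\big(|\widetilde H_n-H|>\delta_n\big)=1.$$
\end{enumerate}
\end{theorem}

The minimax root mean square error therefore lies between
$$n^{-1/2}L_n^{1/\sqrt2-o(1)}\quad\text{and}\quad n^{-1/2}L_n^{1+o(1)}.$$
We do not determine the exact power of $L_n$. Part (i) is proved in Section \ref{sec:upper}, together with the sharp rate for geometric sampling. Section \ref{sec:cluster} treats clustering, and Section \ref{sec:lower} proves part (ii).

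\subsection{Preliminary Results: Clustering and Estimation under Additional Assumptions}

\citet{Khaleghi} cluster stationary ergodic processes consistently when the number of clusters is known. In that generality the number cannot be learned from the data \citep{Ryabko}. The covariance-based algorithms of \citet{PRZ} also need this number. So does their extension to locally asymptotically self-similar processes, reviewed in \citet{PRZreview}.

For fractional Brownian motion of unknown scale, the optimal rate for $H$ is $n^{-1/2}$ \citep{Dahlhaus}. Quadratic variations apply to wider Gaussian classes, under conditions on the covariance near the diagonal \citep{IstasLang,Kubilius}. They estimate local roughness, which in Example 2 is $K$. The work closest to ours is \citet{WuPeng}. It allows non-stationary increments and estimates $H$ from moments of the Lamperti transformation along a nearly geometric subsample, relying on ergodicity. We know of no earlier rate that is uniform over the classes $\mathcal G_H$.

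We use three published results. Here $\preceq$ is the positive semidefinite order.
\begin{description}
\item[Sparsification] \citep[Theorem 3.1, with $d=4$]{BSS}. Let $\Sigma_1=\sum_iu_iu_i^T$ be an invertible $s\times s$ matrix, the sum being finite. There are weights $a_i\ge0$, at most $4s$ of them non-zero, such that $\Sigma_1\preceq\sum_ia_iu_iu_i^T\preceq9\Sigma_1$.
\item[Matrix Chernoff bound] \citep[Theorem 1.1]{Tropp}. Let $Q_j$ be independent $n\times n$ matrices with $0\preceq Q_j\preceq bI$ and $\sum_j\E Q_j\succeq mI$. Then $\sum_jQ_j\succeq(m/2)I$ with probability at least $1-ne^{-m/(8b)}$.
\item[Smooth numbers] \citep{CEP}. Let $\Psi(x,y)$ count the positive integers up to $x$ with no prime factor above $y$. Then $\Psi(x,x^{1/u})=xu^{-u+o(u)}$ when $u\to\infty$ with $u\le\log x/(2\log\log x)$. Consequently, for fixed $b>0$,
\begin{equation}\label{smooth}
\Psi(x,y)=xL_n^{-1/(2b)+o(1)}\qquad\text{if }x=n^{1+o(1)},\ y=L_n^{b+o(1)}.
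\end{equation}
\end{description}

\subsection{Statistical Setting: Logarithms of Flat Polynomials}

The letters $C,c$ denote positive absolute constants that may change from line to line. By (\ref{spectral}), a path is a superposition of complex powers $t^z$. We apply the logarithm to a polynomial of high degree on which each single power has little effect.

\begin{definition}[Flat polynomial]
Let $S\subset(0,\infty)$ be finite and let $d,k\ge1$. A non-zero real polynomial $P$ in the variables $(x_t)_{t\in S}$ is $(d,k)$-flat if it is homogeneous of degree $d$ and
$$\mathcal D_z^{\,k+1}P=0\quad\text{for all }z\in\mathbb C,\qquad\text{where }\mathcal D_z:=\sum_{t\in S}t^z\frac{\partial}{\partial x_t}.$$
For such a polynomial and $a>1$, define
\begin{equation}\label{estimator}
\widehat H:=\frac1{d\log a}\log\left|\frac{P\big((X_{at})_{t\in S}\big)}{P\big((X_t)_{t\in S}\big)}\right|.
\end{equation}
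The associated dissimilarity between two paths is $\widehat d(\mathbf x_1,\mathbf x_2):=|\widehat H(\mathbf x_1)-\widehat H(\mathbf x_2)|$.
\end{definition}

Both values of $P$ in (\ref{estimator}) are almost surely non-zero, since the vectors have densities. The dissimilarity $\widehat d$ estimates $|H_1-H_2|$, which is efficient in the sense of \citet{PRZ}.

The logarithm of a Gaussian polynomial of degree $d$ can fluctuate by order $d$, as $x_1^d$ shows. The next lemma gives a much smaller bound when the covariance is built from directions of low degree. Its second step splits an independent part off a well-conditioned Gaussian vector, a device used by \citet{BarberKolar} for vectors of signs.

\begin{lemma}\label{concentration}
Let $P\ne0$ be a polynomial on $\R^s$ that has degree at most $k\ge1$ on every line parallel to a vector of a set $\mathcal V\subset\R^s$. Let $x$ be a Gaussian vector whose covariance $\Sigma$ is invertible and lies in the closed convex cone generated by $\{vv^T:v\in\mathcal V\}$. Then $F=\log|P(x)|$ satisfies
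$$\E e^{\theta(F-\E F)}\le e^{Csk^2\theta^2}\qquad\text{for }|\theta|\le1/(4k).$$
\end{lemma}

\begin{proof}
The logarithm of the modulus of a non-zero polynomial has all moments under a non-degenerate Gaussian law. In particular $\E F$ is finite.

\emph{Step 1: independent coordinates.} Let $g_0,g_0'$ be independent standard normal variables. For $z\in\mathbb C$ we have $\E|g_0-z|^{\pm1/2}\le C(1+|z|)^{\pm1/2}$. Therefore
$$\sup_{z\in\mathbb C}\ \E\left|\frac{g_0-z}{g_0'-z}\right|^{1/2}\le C.$$
Let $p\neq0$ be a univariate polynomial of degree at most $k$. Factor $p$ and apply H\"older's inequality to get $\E|p(g_0)/p(g_0')|^{1/(2k)}\le C$. By symmetry,
\begin{equation}\label{onedim}
\E\exp\Big(\frac1{2k}\big|\log|p(g_0)|-\log|p(g_0')|\big|\Big)\le C.
\end{equation}

Now let $f=\log|Q|$, where $Q\ne0$ is a polynomial on $\R^N$ of degree at most $k$ in each variable. Let $g$ be standard Gaussian in $\R^N$, fix $y\in\R^N$, and put $\bar f(y)=\E f(y+g)$. Write $g^{(j)}$ for $g$ with its $j$th coordinate resampled. The martingale differences of $f(y+g)$ are
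$$\Delta_j=\E\big[f(y+g)-f(y+g^{(j)})\mid g_1,\ldots,g_j\big].$$
For almost all values of the other coordinates, $Q$ is a non-zero polynomial in the $j$th one. Jensen's inequality and (\ref{onedim}) thus give
$$\E\big[e^{|\Delta_j|/(2k)}\mid g_1,\ldots,g_{j-1}\big]\le C.$$
Since $e^w\le1+w+w^2e^{|w|}$, it follows that $\E[e^{\theta\Delta_j}\mid g_1,\ldots,g_{j-1}]\le e^{Ck^2\theta^2}$ for $|\theta|\le1/(4k)$. For these $\theta$ and every $y$, we obtain
\begin{equation}\label{product}
\E e^{\theta(f(y+g)-\bar f(y))}\le e^{CNk^2\theta^2},\qquad\Var f(y+g)\le CNk^2.
\end{equation}
Differentiating the Gaussian density gives $\nabla\bar f(y)=\E[g\,(f(y+g)-\bar f(y))]$. By Bessel's inequality,
\begin{equation}\label{lipschitz}
|\nabla\bar f(y)|^2\le\Var f(y+g)\le CNk^2.
\end{equation}

\emph{Step 2: general covariance.} By approximating $\frac34\Sigma$, find a finite sum $\Sigma_1=\sum u_iu_i^T$ with $\frac12\Sigma\preceq\Sigma_1\preceq\Sigma$, where each $u_i$ is a multiple of a vector of $\mathcal V$. Sparsify this sum and divide by $9$. We obtain an $s\times N$ matrix $V$, with $N\le4s$ and columns that are multiples of vectors of $\mathcal V$, such that
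$$\tfrac1{18}\Sigma\preceq\Sigma_0:=VV^T\preceq\Sigma.$$
Put $B=V^T\Sigma_0^{-1}(\Sigma-\Sigma_0)^{1/2}$. Then $VB=(\Sigma-\Sigma_0)^{1/2}$ and
$$\|B\|^2=\big\|\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}\big\|\le17.$$
So $x$ has the law of $\E x+V(g+Bg')$, with $g,g'$ independent standard Gaussian vectors.

Apply Step 1 to $Q(y)=P(\E x+Vy)$, which is non-zero because $V$ is onto. Then $F$ has the law of $f(Bg'+g)$. Conditionally on $g'$, the bound (\ref{product}) controls $F-\bar f(Bg')$. By (\ref{lipschitz}), $\bar f(Bg')$ is a $C\sqrt s\,k$-Lipschitz function of $g'$. Gaussian concentration gives $\E e^{\theta(\bar f(Bg')-\E F)}\le e^{Csk^2\theta^2}$. Multiplying the two bounds completes the proof.
\end{proof}

\begin{proposition}\label{general}
Let $P$ be $(d,k)$-flat on a set $S$ of $s$ points. Put $\rho=k/(d\log a)$ and $r=C_0\sqrt s\,\rho$, where $C_0$ is a sufficiently large absolute constant. For all $H$ and all $X\in\mathcal G_H$, the estimator (\ref{estimator}) satisfies
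$$\E\widehat H=H,\qquad\Var\widehat H\le r^2,\qquad\PP(|\widehat H-H|\ge\varepsilon)\le2e^{-\varepsilon^2/r^2}\quad(0<\varepsilon\le s\rho).$$
\end{proposition}

\begin{proof}
Let $F_a=\log|P((X_{at})_{t\in S})|$. By self-similarity and homogeneity, $F_a$ has the law of $F_1+dH\log a$. This proves unbiasedness.

Let $v_\lambda=(t^{H+\ii\lambda})_{t\in S}$. By (\ref{spectral}), the covariance of $(X_t)_{t\in S}$ is
$$\int\big(\re v_\lambda\,\re v_\lambda^T+\im v_\lambda\,\im v_\lambda^T\big)\,\mu(\mathrm d\lambda).$$
The derivatives along $\re v_\lambda$ and $\im v_\lambda$ are linear combinations of the commuting operators $\mathcal D_{H+\ii\lambda}$ and $\mathcal D_{H-\ii\lambda}$. Their $(2k+1)$th powers therefore annihilate $P$, and Lemma \ref{concentration} applies with $2k$ in place of $k$. By the Cauchy--Schwarz inequality,
$$\E e^{\theta(\widehat H-H)}\le e^{Cs\rho^2\theta^2}\qquad\text{for }|\theta|\le1/(16\rho).$$
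Letting $\theta\to0$ gives the variance bound. For the tail bound use Markov's inequality with $\theta=\pm c\varepsilon/(s\rho^2)$, where $c$ is small.
\end{proof}

\section{Construction of Efficient Dissimilarity Measures}\label{sec:upper}

\subsection{Equally Spaced Observations}

Proposition \ref{general} is useful when $d/k$ is much larger than $\sqrt s$. We obtain such polynomials by counting coefficients, as in the classical construction of auxiliary polynomials by Thue and Siegel. Write $S^{(k)}$ for the set of products of $k$ elements of $S$, with repetitions allowed.

\begin{lemma}\label{counting}
If $s=|S|\ge2$ and $|S^{(k)}|<2^k$, then there is an $(s-1,k)$-flat polynomial on $S$.
\end{lemma}

\begin{proof}
Let $d=s-1$. If $k>d$, any non-zero form of degree $d$ will do. Otherwise write
$$\mathcal D_z^{\,k}=\sum_{m\in S^{(k)}}m^z\mathcal A_m,\qquad\mathcal A_m:=\sum_{\substack{t_1,\ldots,t_k\in S\\t_1\cdots t_k=m}}\frac{\partial^k}{\partial x_{t_1}\cdots\partial x_{t_k}}.$$
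Each $\mathcal A_m$ maps forms of degree $d$ linearly to forms of degree $d-k$. The dimensions of these two spaces have ratio
$$\binom{d+s-1}{d}\Big/\binom{d-k+s-1}{d-k}=\prod_{j=d-k+1}^d\frac{j+s-1}j\ge2^k>|S^{(k)}|.$$
The system $\mathcal A_mP=0$, $m\in S^{(k)}$, thus has more unknowns than equations. Any non-zero real solution is flat.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $y=L_n^{1/2}$, and let $S$ consist of the positive integers up to $n/2$ with no prime factor above $y$. For $n\ge16$ it contains $1$ and $2$. By (\ref{smooth}),
$$s=|S|=nL_n^{-1+o(1)}.$$
An element of $S^{(k)}$ is determined by at most $y$ prime exponents, each at most $k\log_2n$. Hence $|S^{(k)}|\le(1+k\log_2n)^y$.

Let $k$ be the least positive integer for which this bound is less than $2^k$. Then $k\ge y$. Since $\log y=o(\log n)$, we also have $k\le\lceil y\log n\rceil$ for large $n$. So $k=L_n^{1/2+o(1)}$.

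Take $P$ from Lemma \ref{counting} and $a=2$. The estimator (\ref{estimator}) uses only $X_1,\ldots,X_n$. Proposition \ref{general} applies with $s\rho\ge1$ and
$$r_n=\frac{C_0\sqrt s\,k}{(s-1)\log2}=n^{-1/2}L_n^{1+o(1)}.$$
This proves (\ref{guarantee}).
\end{proof}

\subsection{Determinants and Geometrically Spaced Observations}

For a finite set $A\subset(0,\infty)$, consider the polynomial
$$P_A(x)=\det\,[x_{tt'}]_{t,t'\in A}\qquad\text{on }S=A^{(2)}.$$
It is non-zero: for $x_t=\sum_{j=0}^{|A|-1}t^j$, the matrix is a Vandermonde matrix times its transpose. Adding a multiple of $(t^z)_t$ to $x$ is a rank-one perturbation of the matrix, and the determinant is affine along such a perturbation. Thus $P_A$ is $(|A|,1)$-flat. The same rank-one structure underlies Prony's method.

\begin{theorem}\label{geometric}
Let $n\ge3$ and $T\ge2$. From observations at the times $T^{j/(n-1)}$, $0\le j<n$, one can compute in $O(n^3)$ arithmetic operations an estimator such that
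$$\E\widehat H=H,\qquad\Var\widehat H\le\frac C{n\log^2T}\qquad\text{for all $H$ and all }X\in\mathcal G_H.$$
For any $n$ fixed times in $[1,T]$, every estimator has worst-case mean square error at least $c/(n\log^2T)$.
\end{theorem}

\begin{proof}
Put $b=T^{1/(n-1)}$, $m=\lfloor n/3\rfloor$, $A=\{1,b,\ldots,b^{m-1}\}$ and $a=b^{n+1-2m}$. Then $P_A$ is a Hankel determinant, and $S\cup aS$ consists of observation times. Apply Proposition \ref{general} with $s=2m-1$, $d=m$, $k=1$ and $\log a\ge\frac13\log T$.

For the converse we may assume that the times $t_j$ are distinct. Let $Y$ be centered with covariance $e^{-\lambda|u|}$, and let $\lambda\to\infty$. The observations converge in total variation to independent $N(0,t_j^{2H})$ variables. Compare $H=1/4$ with $H=1/4+\delta$, where $\delta=1/(4\sqrt n\log T)$. With $w_j=2\delta\log t_j$, the Kullback--Leibler divergence between the limits is
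$$\frac12\sum_j(e^{w_j}-1-w_j)\le\frac12\sum_jw_j^2\le\frac18.$$
Le Cam's two-point bound gives a mean square error of at least $c\delta^2$.
\end{proof}

\begin{remark}\label{cheap}
Determinants also give an inexpensive estimator for equally spaced data. Let $Q$ be the product of the first $m$ primes, with $m$ maximal subject to $2Q^2\le n$. The prime number theorem gives $m\sim\log n/(2\log\log n)$. Let $A$ be the set of divisors of $Q$, and take $a=2$. Then $d=2^m$ and $s=3^m$, so (\ref{guarantee}) holds with $r_n=C(3/4)^{m/2}$. This rate is slower than that of Theorem \ref{main}, but faster than every power of $1/\log n$. The estimator needs $O(8^m)=n^{o(1)}$ arithmetic operations.
\end{remark}

\section{An Asymptotically Consistent Clustering Algorithm}\label{sec:cluster}

\subsection{One Algorithm for Offline and Online Data}

Suppose that $\mathbf x_i$ is observed at the times $1,\ldots,n_i$. In the offline setting the number of paths is fixed and their lengths tend to infinity. In the online setting new paths also arrive, at any speed. Following \citet{Khaleghi}, an algorithm is \emph{strongly asymptotically consistent} if, for each $N$, its restriction to the first $N$ paths almost surely agrees with the ground-truth from some time on.

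Fix $\alpha\in(0,1)$ and put $\varepsilon_{i,n}=r_n\sqrt{\log(8i^2n^2/\alpha)}$. Set $\varepsilon_{i,n}=\infty$ instead if $n<16$ or if this number exceeds $1$. An interval of infinite radius means $\R$.

\begin{algorithm}[H]\label{algo}
\caption{Clustering with an unknown number of clusters}
\LinesNumbered
\KwIn{The current paths $\mathbf x_1,\ldots,\mathbf x_N$; the level $\alpha$.}
\For{$i=1,\ldots,N$}{
$I_i\longleftarrow$ the closed interval with center $\widehat H_{n_i}(\mathbf x_i)$ and radius $\varepsilon_{i,n_i}$\;
$\mathrm{label}(i)\longleftarrow\min\{j\le i:\ I_j\cap I_i\neq\emptyset\}$\;}
\KwOut{The partition of $\{1,\ldots,N\}$ by label.}
\end{algorithm}

\subsection{Consistency and Computational Complexity}

Let $\Delta_N$ be the least non-zero value of $|H_i-H_j|$ for $i,j\le N$. Put $\Delta_N=1$ if there is none.

\begin{theorem}\label{clustering}
Algorithm \ref{algo} is strongly asymptotically consistent, both offline and online. Moreover, with probability at least $1-\alpha$, the following holds simultaneously for all $N$ and all lengths: the first $N$ paths are clustered correctly whenever $4\max_{i\le N}\varepsilon_{i,n_i}<\Delta_N$.
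\end{theorem}

\begin{proof}
By (\ref{guarantee}), the interval computed from $n$ observations of path $i$ misses $H_i$ with probability at most $\alpha/(4i^2n^2)$. The sum over all $i$ and $n$ is less than $\alpha$.

Suppose that $H_i\in I_i$ for all $i\le N$ and that $4\max_{i\le N}\varepsilon_{i,n_i}<\Delta_N$. Two of these intervals then meet if and only if their indexes are equal. So each $i\le N$ is labeled by the first member of its class. Later paths do not affect these labels. This proves the second assertion.

For fixed $N$, the Borel--Cantelli lemma shows that almost surely all $N$ intervals eventually contain their indexes. Their radii tend to zero, and consistency follows.
\end{proof}

For $N$ paths of length $n$ and fixed $\alpha$, a separation of $n^{-1/2}L_n^{1+o(1)}\sqrt{\log(N/\alpha)}$ thus suffices for exact recovery.

The algorithm makes $N$ evaluations of the estimator and $O(N^2)$ comparisons. The polynomial of Lemma \ref{counting} comes from a linear system of exponential size, so Theorem \ref{main}(i) does not provide a fast procedure. Theorem \ref{clustering} holds with the same proof for the estimator of Remark \ref{cheap} and its larger $r_n$. Strong consistency is therefore available in polynomial time.

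\section{Random Multiplicative Functions and Lower Bounds}\label{sec:lower}

The idea is to superpose $R$ slowly modulated oscillations, with $R$ much smaller than $n$. Their amplitudes carry only about $R$ observations' worth of information on $H$. For known frequencies the remaining directions of $\R^n$ would reveal $H$ very accurately. We choose the frequencies at random so that these directions are blurred.

Throughout this section $n$ is large, $\ell=\log n$, and $\TV$ is the total variation distance between the laws of two random vectors.

\subsection{A Superposition with a Smooth Law}

Let $\zeta_0,\zeta_1,\ldots$ be independent standard complex Gaussian variables, and define
\begin{equation}\label{series}
\Phi(u)=e^{-u^2/2}\sum_{m\ge0}\zeta_m\frac{u^m}{\sqrt{m!}},\qquad u\in\R.
\end{equation}
Then $\E\Phi(u)\overline{\Phi(u')}=e^{-(u-u')^2/2}$ and $\E\Phi(u)\Phi(u')=0$.

Let $\mathcal P$ consist of $1$ and the primes up to $n$. For a prime $p$ let $v_p(t)$ be its exponent in $t$, and put $v_1(t)=1$. Take independent uniform phases $\omega_{jp}$ and, independently of them, independent copies $\Phi_j$ of $\Phi$. For $t=1,\ldots,n$ define
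$$\chi_j(t)=\exp\Big(\ii\sum_{p\in\mathcal P}v_p(t)\omega_{jp}\Big),\qquad Z_t=\sum_{j=1}^R\re\big(\chi_j(t)\Phi_j(\ell^{-1}\log t)\big),$$
where
$$R=\lceil\ell^2m_n\rceil,\qquad m_n=(1+\log_2n)\Big(\max_{p\in\mathcal P}\Psi(n/p,ep)+\log_2^2n\Big).$$
The maximum is closely related to the frequency of the most common largest prime factor, studied by De Koninck and by \citet{McNew}. We need only
\begin{equation}\label{Rbound}
R\le nL_n^{-\sqrt2+o(1)}.
\end{equation}
To check this, fix $\eta>0$ with $1/\eta$ an integer. If $p>L_n^2$, then $\Psi(n/p,ep)\le nL_n^{-2}$. Otherwise $L_n^{b-\eta}\le p\le L_n^b$ for some $b\in\{\eta,2\eta,\ldots,2\}$, and (\ref{smooth}) gives
$$\Psi(n/p,ep)\le\Psi(nL_n^{\eta-b},eL_n^b)=nL_n^{\eta-b-1/(2b)+o(1)}.$$
Since $b+1/(2b)\ge\sqrt2$ and $\eta$ can be arbitrarily small, (\ref{Rbound}) follows. In particular $R\le n$.

\begin{lemma}\label{blur}
There is a sequence $\eta_n\to0$ such that, for all $h\in\R^n$,
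$$\TV(Z,Z+h)\le\eta_n+e^{C\ell^2}|h|.$$
\end{lemma}

\begin{proof}
Let $J$ be the Jacobian matrix of $Z$ with respect to the phases, and put $\Gamma=JJ^T$. We bound $\Gamma$ from below and then integrate by parts, in the manner of Malliavin calculus.

\emph{Step 1: weighting the primes.} Put
$$w_p=(p/n)^\ell\le1,\qquad\Lambda_t=\sum_{p\in\mathcal P}w_pv_p(t)^2,\qquad M_{tp}=v_p(t)\sqrt{w_p/\Lambda_t}.$$
Note that $\Lambda_t\ge w_1=e^{-\ell^2}=:\gamma$. The rows of $M$ have norm one and at most $1+\log_2n$ non-zero entries. The Cauchy--Schwarz inequality in each row gives
$$\|M\|^2\le(1+\log_2n)\max_p\sum_tM_{tp}^2.$$
Fix $p$. If $t$ has a prime factor larger than $ep$, then $w_p/\Lambda_t\le e^{-\ell}=1/n$, so $M_{tp}^2\le(\log_2^2n)/n$. There are at most $\Psi(n/p,ep)$ other values of $t$ with $M_{tp}\neq0$, and each contributes at most $1$. Hence $\|M\|^2\le m_n$.

\emph{Step 2: non-degeneracy.} There is an absolute constant $K_0$ such that the event
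$$E_j=\{1\le|\Phi_j(u)|\le K_0\text{ for all }u\in[0,1]\}$$
has probability $p_0>0$. Indeed, in (\ref{series}) the variable $\zeta_0$ has full support and is independent of the almost surely finite sum $\sum_{m\ge1}|\zeta_m|/\sqrt{m!}$.

Let $T_j$ be the diagonal matrix with entries $\im(\chi_j(t)\Phi_j(\ell^{-1}\log t))$, and let $\Lambda=\operatorname{diag}(\Lambda_t)$. We have $\partial Z_t/\partial\omega_{jp}=-v_p(t)(T_j)_{tt}$. Since $w_p\le1$,
$$\Gamma\succeq\Lambda^{1/2}\Big(\sum_{j=1}^RQ_j\Big)\Lambda^{1/2},\qquad Q_j:=\mathbf 1_{E_j}\,T_jMM^TT_j.$$
Unique factorization gives $\E\chi_j(t)\overline{\chi_j(t')}=\mathbf 1_{t=t'}$. Averaging over $\omega_{j1}$ gives $\E\chi_j(t)\chi_j(t')=0$. As $MM^T$ has unit diagonal,
$$\E[T_jMM^TT_j\mid\Phi_j]=\tfrac12\operatorname{diag}\big(|\Phi_j(\ell^{-1}\log t)|^2\big).$$
Thus $\E Q_j\succeq(p_0/2)I$, while $0\preceq Q_j\preceq K_0^2m_nI$. By the matrix Chernoff bound,
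$$\sum_jQ_j\succeq(p_0R/4)I\succeq I$$
with probability at least $1-ne^{-c\ell^2}$. A union bound controls the Gaussian variables $\Phi_j(\ell^{-1}\log t)$. So, outside an event of probability $\eta_n\to0$,
\begin{equation}\label{good}
\Gamma\succeq\gamma I\qquad\text{and}\qquad\max_{j,t}|\Phi_j(\ell^{-1}\log t)|\le n.
\end{equation}

\emph{Step 3: integration by parts.} Fix functions $\Phi_j$ that satisfy the second condition in (\ref{good}). The phases range over a torus of dimension at most $n^2$. The first and second derivatives of $Z$ on this torus are bounded by $n^C$.

Fix a smooth function $\phi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\psi=\phi(\gamma\tr(\Gamma^{-1})/n)$, with $\psi=0$ where $\Gamma$ is singular. Then $\psi$ is smooth and equals $1$ where $\Gamma\succeq\gamma I$. On its support, $\|\Gamma^{-1}\|\le2n/\gamma$.

The vector field $\Xi=\psi J^T\Gamma^{-1}h$ satisfies $J\Xi=\psi h$. The identity $\partial\Gamma^{-1}=-\Gamma^{-1}(\partial\Gamma)\Gamma^{-1}$ and the preceding bounds give $|\operatorname{div}\Xi|\le(n/\gamma)^C|h|$. For a smooth function $F:\R^n\to[0,1]$, integration by parts on the torus yields
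$$\frac{\mathrm d}{\mathrm da}\E_\omega[\psi F(Z+ah)]=\E_\omega\big\langle\nabla_\omega[F(Z+ah)],\Xi\big\rangle=-\E_\omega[F(Z+ah)\operatorname{div}\Xi].$$
Integrate over $a\in[0,1]$ and over the $\Phi_j$. Since $\psi=1$ on the event (\ref{good}),
$$|\E F(Z+h)-\E F(Z)|\le\eta_n+(n/\gamma)^C|h|.$$
Taking the supremum over $F$ proves the lemma.
\end{proof}

\subsection{Indistinguishable Indexes}

Let $\mathcal F$ be the set of non-zero, even, non-negative functions in $L^1(\R)$, with the $L^1$ distance. For $f\in\mathcal F$, let $Y$ be the centered stationary Gaussian process with spectral density $f$. It is mixing, because its covariance tends to zero. Let $\PP^n_{H,f}$ be the law of $(t^HY_{\log t})_{t\le n}$, and write $D_\delta=\operatorname{diag}(t^\delta)_{t\le n}$.

\begin{proposition}\label{mixture}
Let $\beta<1/\sqrt2$, and let $U\subset\mathcal F$ be open and non-empty. For large $n$ there are random vectors $W=W^{(n)}$ in $\R^n$ such that:
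\begin{enumerate}
\item[(a)] the law of $W$ is a mixture of total variation limits of laws $\PP^n_{0,f}$ with $f\in U$;
\item[(b)] $\TV(W,D_\delta W)\to0$, uniformly over $0\le\delta\le n^{-1/2}L_n^\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $a,b>0$ and $\lambda\in\R$, the process $\re(ae^{\ii\lambda u}\Phi(bu))$ is stationary. Its spectral density $f_{a,\lambda,b}$ is $a^2/4$ times the sum of the $N(\lambda,b^2)$ and $N(-\lambda,b^2)$ densities. Finite sums of such functions are dense in $\mathcal F$. Fix one such sum $f_0\in U$, with $R_0$ terms, and let $Y^0$ be the corresponding sum of independent processes.

Let $\xi$ be standard Gaussian in $\R^n$. With $Y^0$, $Z$ and $\xi$ independent, define
$$V_t=Y^0_{\log t}+n^{-1}Z_t,\qquad W=V+\sigma\xi,\qquad\sigma=e^{-\ell^3}.$$

\emph{Proof of (a).} Given the phases, $W$ is centered Gaussian with invertible covariance, and $Z$ has covariance
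$$\frac12\sum_{j=1}^R\re\big(\chi_j(t)\overline{\chi_j(t')}\big)\exp\Big(-\frac{\log^2(t/t')}{2\ell^2}\Big).$$
The logarithms of the primes are linearly independent over $\mathbb Q$. By Kronecker's theorem we can choose $\lambda_j$ so that $p^{\ii\lambda_j}$ is arbitrarily close to $e^{\ii\omega_{jp}}$ for all primes $p\le n$. (This is Bohr's correspondence from the theory of Dirichlet series.) Then $(t/t')^{\ii\lambda_j}$ approximates $\chi_j(t)\overline{\chi_j(t')}$. Put
$$f=f_0+\sum_{j=1}^Rf_{1/n,\lambda_j,1/\ell}+f_{\sqrt2\sigma,0,b}.$$
We have $\|f-f_0\|_1\le1/n+\sigma^2$, so $f\in U$ for large $n$. As the approximations improve and $b\to\infty$, the covariance of $\PP^n_{0,f}$ tends to the conditional covariance of $W$. The limit is invertible, so the laws converge in total variation.

\emph{Proof of (b).} We first show that, uniformly in $\delta$,
\begin{equation}\label{first}
\TV(V+\sigma\xi,\ D_\delta V+\sigma\xi)\longrightarrow0.
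\end{equation}
Condition on the phases. Then
$$V_t=\sum_{j=1}^{R+R_0}\re\big(c_j(t)\Phi_j(b_j\log t)\big),$$
where the $\Phi_j$ are independent copies of $\Phi$, $|c_j(t)|\le K$ and $1/\ell\le b_j\le K$. The constant $K$ depends only on $f_0$.

Applying $D_\delta$ multiplies $\Phi_j(u)$ by $e^{\tau u}$, where $\tau=\delta/b_j\le\ell\delta$. In (\ref{series}) this replaces $\zeta_m$ by
$$\zeta_m^\tau=\sum_{l=0}^m\frac{\tau^l}{l!}\sqrt{\frac{m!}{(m-l)!}}\ \zeta_{m-l},\qquad\text{with }\E|\zeta^\tau_m|\le e^{\tau\sqrt m}\le e^m.$$
Let $q=\lceil\ell^4\rceil$. Only arguments $u\in[0,K\ell]$ occur. Since $m!\ge(m/e)^m$,
$$\sum_{m\ge q}\frac{(eK\ell)^m}{\sqrt{m!}}\le\sum_{m\ge q}\Big(\frac{e^{3/2}K}{\ell}\Big)^m\le e^{-q}.$$
Discard the terms $m\ge q$ from all the series. This changes each of $V$ and $D_\delta V$ by a vector of expected norm at most $Kn(R+R_0)e^{-q}=o(\sigma)$. For fixed $x,x'$ we have $\TV(x+\sigma\xi,x'+\sigma\xi)\le|x-x'|/\sigma$. So truncation changes the two laws in (\ref{first}) by $o(1)$.

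The two truncated vectors are the same function of the retained coefficients. For each $j$, these coefficients are related by
$$(\zeta^\tau_m)_{m<q}=B\,(\zeta_m)_{m<q},\qquad B=e^{\tau A},$$
where the only non-zero entries of $A$ are $A_{m,m-1}=\sqrt m$. The matrix $B$ is triangular with unit diagonal, and $\|A\|_F\le q$. The Kullback--Leibler divergence between the two complex Gaussian vectors is therefore
$$\tr(BB^T)-q-\log\det(BB^T)=\|B-I\|_F^2\le(e^{\tau q}-1)^2\le4\tau^2q^2.$$
By (\ref{Rbound}), the sum over $j$ is at most
$$4(R+R_0)\ell^2q^2\delta^2\le L_n^{2\beta-\sqrt2+o(1)}\longrightarrow0.$$
All these bounds are uniform in the phases, so Pinsker's inequality proves (\ref{first}).

It remains to compare $D_\delta V+\sigma\xi$ with $D_\delta W$. Apply $D_{-\delta}$ to both, condition on $\xi$ and $Y^0$, and use Lemma \ref{blur}:
$$\TV(V+\sigma D_{-\delta}\xi,\ V+\sigma\xi)\le\eta_n+e^{C\ell^2}n\sigma\,\E|\xi|\longrightarrow0.$$
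Together with (\ref{first}), this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Fix $H_0\in(0,1)$, a non-empty open set $U\subset\mathcal F$, and $\beta'\in(\beta,1/\sqrt2)$. Take $W$ from Proposition \ref{mixture} with exponent $\beta'$. Put
$$H_j=H_0+3j\delta_n,\qquad1\le j\le N_n:=\lfloor L_n^{\beta'-\beta}/3\rfloor.$$
Then $N_n\to\infty$ and $\max_j|H_j-H_0|\to0$.

For any estimator, the sets $A_j=\{x:|\widetilde H_n(x)-H_j|\le\delta_n\}$ are disjoint. So $\PP(D_{H_0}W\in A_j)\le1/N_n$ for some $j$. By (b), $\PP(D_{H_j}W\in A_j)=o(1)$. By (a),
\begin{equation}\label{local}
\inf_{f\in U}\PP^n_{H_j,f}\big(|\widetilde H_n-H_j|\le\delta_n\big)=o(1),
\end{equation}
uniformly over estimators. This proves the first assertion.

Now fix a sequence of estimators. The set $\Theta=(0,1)\times\mathcal F$ is open in a complete metric space, so it is a Baire space. For each $n$, the covariance of $\PP^n_{H,f}$ is invertible and continuous in $(H,f)$. The law is therefore continuous in total variation. By Fatou's lemma,
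$$\pi_n(H,f):=\PP^n_{H,f}\big(|\widetilde H_n-H|>\delta_n\big)$$
is lower semicontinuous. Hence the sets $O_m=\bigcup_{n\ge m}\{\pi_n>1-1/m\}$ are open. They are dense by (\ref{local}), since $H_0$ and $U$ were arbitrary. By Baire's theorem $\bigcap_mO_m$ is dense in $\Theta$, and $\limsup_n\pi_n=1$ at each of its points.
\end{proof}

The proof shows that the failure in Theorem \ref{main}(ii) occurs for a generic pair $(H,f)$. The same construction limits clustering, even when the number of clusters is given.

\begin{corollary}
Let $\beta<1/\sqrt2$. Consider three independent paths of length $n$, known to form two clusters whose indexes differ by $\delta_n=n^{-1/2}L_n^\beta$. Every clustering function has worst-case probability of exact recovery at most $1/3+o(1)$.
\end{corollary}

\begin{proof}
Take three independent copies of $D_{1/2}W$ and multiply one of them by $D_{\delta_n}$. The three choices correspond to different ground-truths. By Proposition \ref{mixture}(b), their joint laws are within $o(1)$ of each other. So one choice has success probability at most $1/3+o(1)$. Proposition \ref{mixture}(a) transfers this bound to a triple of Gaussian self-similar processes.
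\end{proof}

\begin{remark}[Gaussianity cannot simply be dropped]
Let $\varphi$ be a triangular wave with slopes $\pm1/\ell$, range $[0,2]$ and uniformly random phase, independent of $B^H$. The process $X_t=e^{\varphi(\log t)}B^H_t$ is $H$-self-similar and has sub-Gaussian marginals. Its Lamperti transformation is ergodic, being a function of an ergodic process and an independent mixing one.

With probability $1/4$ the wave rises on all of $[0,\ell]$. Given such a phase, $X$ agrees on $[1,n]$ with $e^{\varphi(0)}t^{1/\ell}B^H_t\in\mathcal G_{H+1/\ell}$. Let $p$ be the worst-case probability, over these processes and $X$, that a given estimator errs by at least $1/(2\ell)$. Then $p\ge(1-p)/4$, so $p\ge1/5$. Ergodicity of the Lamperti transformation alone therefore allows no uniform rate better than $1/\log n$.
\end{remark}

\section{Conclusion and Future Perspectives}

For Gaussian self-similar processes, complete ignorance of the covariance costs a factor $L_n^{\Theta(1)}$ over the parametric rate under equally spaced sampling. Under geometric sampling the parametric rate is attained. These processes can consequently be clustered by index, offline or online, without stationary increments and without knowing the number of clusters.

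Two questions remain open. The first is the exact power of $L_n$, which we have placed in $[1/\sqrt2,1]$. The second is computational: for equally spaced data, we do not know whether a polynomial-time estimator can have error $n^{-c}$ over the whole class for some $c>0$.

\end{document}
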